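# Multiscale Comparison of Many Trend Curves: The Power Envelope and the Price of an Informative Answer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale tests for panels of time series report which trends differ and where. We determine how much signal such a report requires when the number $n$ of series grows with their length $T$. The cross-sectional dependence may be arbitrarily strong, as long as the long-run covariance matrix is not close to singular. For Lipschitz trends, Gaussian errors satisfying a spectral condition, and scales $h\gg(\log(nT)/T)^{1/3}$ that shrink at least at a mild rate, we derive the exact asymptotic maximin power over all procedures that control the familywise error rate for the hypotheses of local equality. A multiscale test with a new scale correction attains this envelope at all such scales at once, apart from a term that is gained by tossing a coin. The test remains valid for light-tailed non-Gaussian errors with geometrically decaying serial dependence. We then compare with the task of merely deciding whether the trends differ, in the Gaussian model without serial dependence. The informative answer is asymptotically free for independent series of equal variance. In general it costs a factor of order at most $(1+\log n/\log(1/h))^{1/4}$ in the signal, and this order is attained.

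## 1 Introduction

Economists compare growth paths across countries, and climatologists compare temperature records across stations. Such panels often contain hundreds of series which are moved by common shocks. In this paper, we ask how small a difference between two trends can be established in a panel of this kind.

We work with the model of Khismatullina and Vogt (2022),
$$Y_{it}=m_i\Big(\frac tT\Big)+\boldsymbol\beta_i^\top\boldsymbol X_{it}+\alpha_i+\varepsilon_{it},\qquad 1\le i\le n,\quad 1\le t\le T, \tag{1.1}$$
with nonparametric trends $m_i$, covariates $\boldsymbol X_{it}$, fixed effects $\alpha_i$ and stationary errors $\varepsilon_{it}$. Tests of $H_0:m_1=\dots=m_n$ and of related hypotheses, such as those in Degras et al. (2012) and Zhang et al. (2012), say *whether* the trends differ. Khismatullina and Vogt (2022) instead test the local hypotheses
$$H_0^{[i,j]}(u,h):\ m_i=m_j\ \text{ on }\ \mathcal I_{u,h}=[u-h,u+h]$$
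for all pairs and many intervals, with control of the familywise error rate (FWER). Their test thus says *which* trends differ and *where*. They prove its validity for fixed $n$ and independent series with a common long-run variance, and its consistency against local differences of larger order than $\sqrt{\log T/(Th)}$. The case of growing $n$ is left open.

The argument for this approach is that it is informative. This raises two questions.

- **(Q1)** How large must a difference be before any procedure with FWER control can report which trends differ and where?
- **(Q2)** How much more signal does this take than deciding whether they differ?

Lower bounds for multiscale tests are usually proved by showing that the alternatives cannot be distinguished from the global null. This can settle (Q1) only if the answer to (Q2) is "none". We show that under cross-sectional dependence this is not the case.

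Our results are as follows. Let $\xi$ be a centred Gaussian vector whose covariance matrix $\Sigma$ is the long-run covariance matrix of the errors. Let $\lambda(h)$ be the $(1-2h)$-quantile of its standardised range
$$\max_{i<j}\ |\xi_i-\xi_j|\big/\sqrt{\operatorname{Var}(\xi_i-\xi_j)}.$$
We impose no structure on $\Sigma$ beyond a lower bound on its smallest eigenvalue, and we let the scales shrink at a mild rate. Consider local differences of at least $\lambda(h)+x$ standard errors. For Gaussian errors satisfying a spectral condition, and for $Th^3\gg\log(nT)$, the best worst-case probability of reporting such a difference at FWER level $\alpha$ converges to
$$\alpha+(1-\alpha)\Phi(x), \tag{1.2}$$
where $\Phi$ is the standard normal distribution function. The dependence enters only through the number $\lambda(h)$. The multiscale test which uses an estimate of $\lambda(h)$ as its scale correction has asymptotic power at least $\Phi(x)$ at all scales simultaneously. This answers (Q1) up to a vanishing fraction of one standard error.

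For (Q2), we consider the Gaussian model without serial dependence and put $r=\log n/\log(1/h)$. The ratio of $\lambda(h)$ to the detection boundary of the global problem tends to one if $\Sigma$ is the identity. For every admissible $\Sigma$, it is asymptotically at most $\sqrt2(1+2r)^{1/4}$. In a factor model with $r\to\infty$, it exceeds $0.6\,r^{1/4}$.

The main difficulty is the upper bound on power in (1.2). FWER control constrains a procedure only where two trends coincide exactly, and in general the global null gives too weak a constraint. We therefore construct many partial nulls. The data are written as a sum $V+G$ of two independent copies of the noise, either of which can play the role of the trend. A Gaussian bridge joins these two explanations. If they disagree on the order of two trends, the bridge passes through an explanation in which the two are tied. Placing the trends on a fine lattice gives such ties positive probability without visibly changing the law of the data.

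Let us relate this to earlier work. Additive scale corrections and their optimality for a single curve are due to Dümbgen and Spokoiny (2001). Scale-wise quantiles appear in Rufibach and Walther (2010), and Köhne and Mies (2025) study calibration under non-Gaussian noise. Limits of the form (1.2) are known for global testing in white noise (Ingster and Suslina, 2003). Khismatullina and van der Sluis (2025) extend multiscale comparisons to time-varying coefficients, with $n$ fixed. Bastian et al. (2026) calibrate multiscale maxima in high-dimensional change point problems. Hall and Jin (2010) and Kotekal and Gao (2021) study global detection under particular correlation structures.

On the optimality of multiple tests, Lehmann et al. (2005) treat monotone rules for one-sided hypotheses and point out that all-pairs comparisons lie outside their theory. Rosset et al. (2022) compute optimal rules for small numbers of hypotheses. Meinshausen et al. (2011) compare the Westfall–Young method with a single-step oracle. Fromont et al. (2016) define familywise separation rates and bound them from below through the global null. We know of no earlier exact power envelope over all FWER procedures for hypotheses of equality under general dependence.

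Section 2 sets out the model and Section 3 constructs the test. Section 4 answers (Q1) and Section 5 answers (Q2). All proofs are in the Appendix.

## 2 The model framework

### 2.1 Notation

Limits are taken as $T\to\infty$. The number $n\ge2$ and all model components may depend on $T$, whereas the positive constants $c$ and $C$ do not. We write
$$\ell=\log(nT),\qquad z(p)=\Phi^{-1}(1-p).$$
The density of $N(0,\Gamma)$ is $\varphi_\Gamma$, and $A\succeq B$ means that $A-B$ is positive semidefinite. For a process $\zeta_t=g(\dots,\eta_{t-1},\eta_t)$ with i.i.d. innovations, $\delta_q(\zeta,s)$ is the physical dependence measure of Wu (2005). It is the $\mathcal L^q$-norm of the change in $\zeta_s$ when $\eta_0$ is replaced by an independent copy.

### 2.2 Model

We observe $(Y_{it},\boldsymbol X_{it})$ from (1.1), where the covariates have fixed dimension. Put $\varepsilon_t=(\varepsilon_{1t},\dots,\varepsilon_{nt})^\top$ and
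$$\Sigma=\sum_{s\in\mathbb Z}\operatorname{Cov}(\varepsilon_s,\varepsilon_0),\qquad \sigma_{ij}^2=\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}.$$
For a fixed $L>0$, the vector of trends $m=(m_1,\dots,m_n)$ belongs to the class
$$\mathcal M=\Big\{m:\ \text{each }m_i\text{ is }L\text{-Lipschitz on }[0,1]\text{ and }\int_0^1m_i=0\Big\}.$$
The grid $\mathcal G_T$ consists of all $(u,h)$ such that $Tu$ and $Th$ are integers, $\mathcal I_{u,h}\subseteq[0,1]$ and $h_{\min}\le h\le h_{\max}$. Both endpoints are multiples of $1/T$.

### 2.3 Assumptions

**(C1)** All errors and covariates are stationary causal functions of one i.i.d. sequence $(\eta_t)$. There are constants $\nu>0$ and $\varrho\in(0,1)$ such that each scalar component $\zeta$ is centred and satisfies $\|\zeta_0\|_q\le Cq^\nu$ and $\delta_q(\zeta,s)\le Cq^\nu\varrho^s$ for all $q\ge2$ and $s\ge0$.

**(C2)** With $\Delta$ denoting first differences in time, $\mathbb E[\Delta\boldsymbol X_{it}\Delta\varepsilon_{it}]=0$ and $\mathbb E[\Delta\boldsymbol X_{it}\Delta\boldsymbol X_{it}^\top]\succeq cI$ for all $i$.

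**(C3)** Units are chosen so that $\max_i\Sigma_{ii}\le1$. Moreover, $\Sigma\succeq\kappa^{-1}I$ for some $\kappa=\kappa_T\ge1$.

**(C4)** The kernel $K$ is a symmetric probability density which is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$.

**(C5)** $Th_{\min}\ge T^c$ and $\log(\kappa\ell)=o\big(\sqrt{\log(1/h_{\max})}\big)$.

For the power envelope, we also use the following condition.

**(G)** The errors are jointly Gaussian and independent of the covariates and fixed effects. For $|\omega|\le\pi$,
$$\sum_{s\in\mathbb Z}\operatorname{Cov}(\varepsilon_s,\varepsilon_0)e^{-\mathrm is\omega}\ \succeq\ \frac{\Sigma}{1+C|\omega|}.$$

**Remark 2.1.** The largest eigenvalue of $\Sigma$ may be of order $n$, so strong factors, clusters and spatial dependence are all allowed. Condition (C5) on $h_{\max}$ holds if $\log n$ and $\kappa$ are bounded by powers of $\log T$ and $h_{\max}\le\exp\{-(\log\log T)^3\}$. It is somewhat stronger than the condition $h_{\max}\to0$ of Khismatullina and Vogt (2022), and (C1) is stronger than their moment and dependence conditions. The spectral bound in (G) holds for all linear mixtures of independent processes whose spectral densities are uniformly Lipschitz and uniformly bounded away from zero.

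## 3 The multiscale test

### 3.1 Preliminary steps

The nuisance parameters are removed as in Khismatullina and Vogt (2022). Let $\widehat{\boldsymbol\beta}_i$ be the least squares coefficient in the regression of $\Delta Y_{it}$ on $\Delta\boldsymbol X_{it}$. Let $\widehat\alpha_i$ be the time average of $Y_{it}-\widehat{\boldsymbol\beta}_i^\top\boldsymbol X_{it}$, and let $\widehat Y_t$ be the vector with entries $\widehat Y_{it}=Y_{it}-\widehat\alpha_i-\widehat{\boldsymbol\beta}_i^\top\boldsymbol X_{it}$.

We estimate $\Sigma$ from differences of block sums, in the spirit of Wu and Zhao (2007). With $s_T=\lfloor T^{1/3}\rfloor$, set
$$\widehat\Sigma=\frac1{T-2s_T+1}\sum_{t=2s_T}^TA_tA_t^\top,\qquad A_t=\frac1{\sqrt{2s_T}}\sum_{s=0}^{s_T-1}\big(\widehat Y_{t-s}-\widehat Y_{t-s_T-s}\big).$$
This matrix is never inverted, so $n$ may exceed $T$.

### 3.2 Construction of the test statistics

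Let $w_t(u,h)$ be proportional to $K((t/T-u)/h)$, with $\sum_tw_t(u,h)^2=1$. The local statistic and its signal strength are
$$\widehat\psi_{ij}(u,h)=\sum_{t=1}^Tw_t(u,h)(\widehat Y_{it}-\widehat Y_{jt}),\qquad \mu_{ij}(u,h)=\frac1{\sigma_{ij}}\Big|\sum_{t=1}^Tw_t(u,h)\,(m_i-m_j)\Big(\frac tT\Big)\Big|.$$

Some pairs may matter more than others. We therefore allow fixed offsets $b_{ij}=b_{ji}\in[0,\ell]$ with $\min_{i\ne j}b_{ij}=0$. The default is $b\equiv0$. For an ordered pair $a=(i,j)$ with $i\ne j$ and for $v\in\mathbb R^n$, write
$$v[a]=\frac{v_i-v_j}{\sigma_a},\qquad R(v)=\max_a\{v[a]-b_a\}.$$
For $\xi\sim N(0,\Sigma)$, let $Q(p)$ be the smallest $x$ with $\mathbb P(R(\xi)>x)\le p$. Since $R(\xi)$ has no atoms, equality holds. Our scale correction is
$$\lambda(h)=Q(2h). \tag{3.1}$$
For fixed $n$ and $h\to0$, it differs by $o(1)$ from the correction $\sqrt{2\log\{1/(2h)\}}$ of Dümbgen and Spokoiny (2001).

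### 3.3 The test procedure

Let $\xi_1,\dots,\xi_T$ be independent $N(0,\Sigma)$ vectors and define
$$S(u,h)=\sum_{t=1}^Tw_t(u,h)\xi_t,\qquad \Psi^*=\max_{(u,h)\in\mathcal G_T}\{R(S(u,h))-\lambda(h)\}.$$
Let $q(\alpha)$ be the $(1-\alpha)$-quantile of $\Psi^*$. Replacing $\Sigma$ by $\widehat\Sigma$ throughout gives $\widehat\sigma_{ij}$, $\widehat\lambda(h)$ and $\widehat q(\alpha)$. The last two can be computed by simulation. The test rejects $H_0^{[i,j]}(u,h)$ if
$$\frac{|\widehat\psi_{ij}(u,h)|}{\widehat\sigma_{ij}}-b_{ij}-\widehat\lambda(h)>\widehat q(\alpha). \tag{3.2}$$
If some $\widehat\sigma_{ij}$ vanishes, it rejects nothing.

## 4 Theoretical properties of the multiscale test

We first show that (3.1) accounts for all pairs, locations and scales. The remainder depends neither on $n$ nor on $\Sigma$.

**Theorem 4.1.** *Let (C4) hold. There are constants $c,C$, depending only on $K$, with the following property. If $Th_{\min}\ge C$ and $h_{\max}\le c$, then for all $n$, all offsets and all $\Sigma$ with $\min_{i\neq j}\sigma_{ij}>0$,*
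$$\mathbb P\Big(\exists(u,h)\in\mathcal G_T:\ R(S(u,h))>\lambda(h)+C\frac{\log\log(1/h)}{\sqrt{\log(1/h)}}\Big)\le\frac C{\log(1/h_{\max})}.$$

A *procedure* $\mathcal D$ is any rule, possibly randomised, which selects a set of local hypotheses to reject. Its worst-case power at scale $h$ is
$$\pi(\mathcal D;h,x)=\inf\ \mathbb P_m\big(\mathcal D\text{ rejects }H_0^{[i,j]}(u,h)\big).$$
The infimum runs over all $m\in\mathcal M$, all $i<j$ and all $u$ with $(u,h)\in\mathcal G_T$ such that
$$\mu_{ij}(u,h)\ge b_{ij}+\lambda(h)+x. \tag{4.1}$$
An empty infimum equals one.

**Theorem 4.2.** *Let (C1)–(C5) hold, let $\alpha\in(0,1)$, and let $\widehat{\mathcal D}$ be the test (3.2).*

*(a) Uniformly over $m\in\mathcal M$, the FWER is at most $\alpha+o(1)$. Under $H_0$, it equals $\alpha+o(1)$.*

*(b) For every $x\in\mathbb R$, we have $\pi(\widehat{\mathcal D};h,x)\ge\Phi(x)-o(1)$ uniformly over the scales $h$ of the grid.*

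Our main result bounds the power of every competitor. The competitor may know the scale $h$, the offsets, the coefficients $\boldsymbol\beta_i$ and the laws of the errors, covariates and fixed effects. No monotonicity or invariance is required of it.

**Theorem 4.3.** *Let (C1), (C3)–(C5) and (G) hold. Let $h=h_T$ be a scale of the grid with $Th^3/\ell\to\infty$. Fix $\alpha\in[0,1)$ and an integer $k_0\ge1$. Suppose that*
$$\sup_{m\in\mathcal M}\mathbb P_m\big(\mathcal D\text{ rejects true hypotheses on at least }k_0\text{ disjoint intervals}\big)\le\alpha+o(1). \tag{4.2}$$
*Then for every $x\in\mathbb R$,*
$$\limsup_{T\to\infty}\pi(\mathcal D;h,x)\le\alpha+(1-\alpha)\Phi(x).$$

For $k_0=1$, condition (4.2) is asymptotic FWER control. The bound is sharp.

**Corollary 4.4.** *Let (C1)–(C5) and (G) hold and let $\alpha\in(0,1)$. There is a randomised version $\widetilde{\mathcal D}$ of the test (3.2), with FWER at most $\alpha+o(1)$ uniformly over $\mathcal M$, such that*
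$$\pi(\widetilde{\mathcal D};h,x)\to\alpha+(1-\alpha)\Phi(x)$$
*for every $x$ and every sequence of grid scales with $Th^3/\ell\to\infty$.*

**Remark 4.5.** The randomised version rejects everything with probability close to $\alpha$. It shows sharpness and is not meant for use. Since $k_0$ is arbitrary in Theorem 4.3, there is no better way to gain on (3.2). A procedure whose worst-case power exceeds $\Phi(x)$ by a fixed amount must, for some trends, make an unbounded number of false claims with non-vanishing probability. The offsets are also arbitrary, so the same holds for procedures that trade power between pairs. The worst case does range over all values of the remaining trends; prior knowledge such as sparsity can change the problem (Hall and Jin, 2010).

**Remark 4.6.** The classical correction is not optimal when $n$ grows, even for $\Sigma=I$ and $b\equiv0$. In this case $\lambda(h)\sim\sqrt{2\log(n^2/h)}$, by Theorem 5.1(b) below. Suppose that $\log(1/h_{\max})=o(\log n)$. With the classical correction, the disjoint intervals of scale $h_{\max}$ force a critical value of at least $(2-o(1))\sqrt{\log n}$. At scale $h=n^{-2}$, the resulting threshold is at least $(4-o(1))\sqrt{\log n}$. This is $\sqrt2$ times $\lambda(h)$.

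## 5 The price of an informative answer

We now turn to (Q2). Take $b\equiv0$ and consider the model
$$Y_t=m(t/T)+\xi_t,\qquad \xi_t\ \text{i.i.d. }N(0,\Sigma). \tag{5.1}$$
By Theorems 4.2 and 4.3, the signal strength needed to say which trends differ and where is $\lambda(h)+O(1)$.

For the global problem, consider testing $H_0$ against all $m\in\mathcal M$ with $\max_{u,i,j}\mu_{ij}(u,h)\ge\mu$. The test may use $\Sigma$ and $h$. Let $\mu^*(h)$ be the infimum of all $\mu$ for which the two maximal error probabilities can be made to sum to at most $1/2$. The price of being informative is the ratio $\lambda(h)/\mu^*(h)$.

**Theorem 5.1.** *Consider model (5.1) under (C3)–(C5). Let $h$ be a scale of the grid with $Th^3/\ell\to\infty$, and put $r=\log n/\log(1/h)$.*

*(a) For every such $\Sigma$,*
$$1-o(1)\le\frac{\lambda(h)}{\mu^*(h)}\le(\sqrt2+o(1))\,(1+2r)^{1/4}.$$

*(b) If $\Sigma=I$, then $\lambda(h)\sim\mu^*(h)\sim\sqrt{2\log(n^2/h)}$.*

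*(c) Let $n=2^D$. Let $\Lambda$ be the $n\times D$ matrix whose rows are the points of $\{\pm D^{-1/2}\}^D$, and let $\Sigma=(\Lambda\Lambda^\top+\ell^{-2}I)/2$. If $r\to\infty$, then*
$$\frac{\lambda(h)}{\mu^*(h)}\ge(1-o(1))\Big(\frac r{\pi^2\log2}\Big)^{1/4}.$$

The conditions of (c) hold, for instance, when $h\asymp h_{\max}\asymp T^{-1/4}$ and $D\asymp(\log T)^2$.

The price is therefore bounded when $n$ is polynomial in $1/h$, and it can diverge in larger panels. In the setting of (c), there are signal strengths at which $H_0$ can be rejected with probability tending to one. At the same strengths, no procedure with FWER control locates the difference with worst-case probability above $\alpha+o(1)$. In particular, Theorem 4.3 cannot be proved by a reduction to the global null.

## References

Bastian, P., Tieplova, D., Dörnemann, N. and Kutta, T. (2026). Change point detection and localization in high-dimensional time series. arXiv:2608.14344.

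Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50.

Degras, D., Xu, Z., Zhang, T. and Wu, W. B. (2012). Testing for parallelism among trends in multiple time series. *IEEE Trans. Signal Process.* 60.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2016). Family-wise separation rates for multiple testing. *Ann. Statist.* 44.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* 38.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

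Khismatullina, M. and van der Sluis, B. (2025). Multiscale comparison of nonparametric trending coefficients. arXiv:2511.12600.

Khismatullina, M. and Vogt, M. (2022). Multiscale comparison of nonparametric trend curves. arXiv:2209.10841.

Köhne, J. and Mies, F. (2025). At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112.

Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Lehmann, E. L., Romano, J. P. and Shaffer, J. P. (2005). On optimality of stepdown and stepup multiple test procedures. *Ann. Statist.* 33.

Meinshausen, N., Maathuis, M. H. and Bühlmann, P. (2011). Asymptotic optimality of the Westfall–Young permutation procedure for multiple testing under dependence. *Ann. Statist.* 39.

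Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22.

Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. *J. R. Stat. Soc. B* 84.

Rufibach, K. and Walther, G. (2010). The block criterion for multiscale inference about a density, with applications to other multiscale problems. *J. Comput. Graph. Statist.* 19.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102.

Wu, W. B. and Zhao, Z. (2007). Inference of trends in time series. *J. R. Stat. Soc. B* 69.

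Zhang, Y., Su, L. and Phillips, P. C. B. (2012). Testing for common trends in semi-parametric panel data models with fixed effects. *Econom. J.* 15.

## A Appendix

In asymptotic arguments, $T$ is taken sufficiently large. When $Th\ge C$, condition (C4) gives
$$\max_tw_t(u,h)\le\frac C{\sqrt{Th}},\qquad \sum_tw_t(u,h)\le C\sqrt{Th},\qquad \|w(u,h)-w(u',h')\|_2\le C\,\frac{|u-u'|+|h-h'|}h, \tag{A.1}$$
where the last bound holds for $h/2\le h'\le2h$.

### Auxiliary results

**Lemma A.1.** *For $0<p<p'<1/2$,*
$$0\le Q(p)-Q(p')\le\frac{\log(p'/p)}{z(p')},\qquad z(p)\le Q(p)\le\sqrt{2\log(n^2/p)}.$$

**Proof.** The function $R(\Sigma^{1/2}\,\cdot)$ is 1-Lipschitz. The Gaussian isoperimetric inequality therefore gives $Q(p)-Q(p')\le z(p)-z(p')$. The normal hazard rate at $x$ is at least $x$, so $\log(p'/p)\ge z(p')\{z(p)-z(p')\}$. The remaining bounds follow by considering one pair with $b_a=0$ and by the union bound. ∎

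The next lemma collects known results. Parts (a) and (c) follow from Lemma A.1 (Nazarov's inequality) and Proposition 2.1 in Chernozhukov et al. (2017). Part (b) is Proposition 2.1 in Chernozhukov et al. (2022).

**Lemma A.2.** *Let $Z$ be a centred Gaussian vector in $\mathbb R^p$, $p\ge3$, with variances in $[1/2,2]$. The following hold for all $y\in\mathbb R^p$.*

*(a) $\mathbb P(Z\le y+\delta)-\mathbb P(Z\le y)\le C\delta\sqrt{\log p}$ for all $\delta>0$.*

*(b) If $Z'$ is centred Gaussian and its covariances differ from those of $Z$ by at most $\delta$, then $|\mathbb P(Z'\le y)-\mathbb P(Z\le y)|\le C\sqrt\delta\log p$.*

*(c) If $Z'$ has the same covariances as $Z$ and is a sum of $M\ge4$ independent centred vectors with entries bounded by $\delta$, then $|\mathbb P(Z'\le y)-\mathbb P(Z\le y)|\le C\{\delta^2\log^7(pM)\}^{1/6}$.*

The following smoothing property of lattices is familiar from Micciancio and Regev (2007).

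**Lemma A.3.** *Let $\eta>0$, and let $\Gamma\succeq(\ell\eta^2/2)I$ have dimension $n'\le n$. For every $v\in\mathbb R^{n'}$,*
$$\Big|\eta^{n'}\sum_{\theta\in\eta\mathbb Z^{n'}}\varphi_\Gamma(\theta-v)-1\Big|\le T^{-2}.$$

**Proof.** By Poisson summation, the left side is at most
$$\sum_{y\in\mathbb Z^{n'}\setminus\{0\}}e^{-2\pi^2y^\top\Gamma y/\eta^2}\le\Big(\sum_{j\in\mathbb Z}e^{-\pi^2\ell j^2}\Big)^n-1\le6n(nT)^{-\pi^2}.\qquad∎$$

We finally embed a simpler experiment in the panel. For a scale $h$, put
$$B=\lceil\ell\rceil,\qquad N=\Big\lfloor\frac1{2(B+1)h}\Big\rfloor,\qquad u_k=h+2(k-1)(B+1)h.$$
The intervals $\mathcal I_{u_k,h}$, $1\le k\le N$, are disjoint, and $\log N\sim\log(1/h)$ by (C5). The *block experiment* consists of the observations
$$O_k=\theta_k+Z_k,\qquad 1\le k\le N,\qquad Z_k\ \text{i.i.d. }N(0,\Sigma).$$
Let $\Theta$ be the set of $\theta=(\theta_1,\dots,\theta_N)$ with all entries in $[-4\sqrt\ell,4\sqrt\ell]$.

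**Lemma A.4.** *Under the model assumptions of Theorem 4.3, there are a number $\gamma=1-O(1/\ell)$ and a linear map $\theta\mapsto m^\theta$ with the following properties.*

*(a) If $\theta\in\Theta$, then $m^\theta\in\mathcal M$.*

*(b) For $a=(i,j)$, we have $\mu_{ij}(u_k,h)=\gamma|\theta_k[a]|$. If $\theta_k[a]=0$, then $H_0^{[i,j]}(u_k,h)$ is true.*

*(c) The panel with trends $m^\theta$ can be generated from $(O_k)$ by a randomisation that does not depend on $\theta$.*

**Proof.** Let $\chi(v)=K(v)-B^{-1}K((v-B-1)/B)$. This function is Lipschitz, integrates to zero, equals $K$ on $[-1,1]$ and vanishes outside $[-1,2B+1]$. Put $k_h^2=\sum_{t\in\mathbb Z}K^2(t/(Th))\asymp Th$ and $\gamma=1-C_0/\ell$, and define
$$m^\theta(v)=\frac\gamma{k_h}\sum_{k=1}^N\theta_k\,\chi\Big(\frac{v-u_k}h\Big).$$
The summands have non-overlapping supports, which gives (b). On $\Theta$, the Lipschitz constants are $O(\sqrt{\ell/(Th^3)})=o(1)$, which gives (a).

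For (c), let $M\theta\in\mathbb R^{nT}$ collect the values $m^\theta(t/T)$, and let $\Gamma_T$ be the covariance matrix of all errors. For a sequence of vectors, write $\|v\|_\Sigma^2=\sum_tv_t^\top\Sigma^{-1}v_t$. The definition of $\chi$ yields
$$\|M\theta\|_\Sigma^2\le\gamma^2\Big(1+\frac CB\Big)\|\theta\|_\Sigma^2,\qquad \|\Delta M\theta\|_\Sigma\le\frac C{Th}\|M\theta\|_\Sigma.$$
Now apply Parseval's identity, condition (G) and the Cauchy–Schwarz inequality, together with $|\omega|\le\frac\pi2|1-e^{\mathrm i\omega}|$. For all $y\in\mathbb R^{nT}$ and all $\theta$, we obtain
$$(y^\top M\theta)^2\le y^\top\Gamma_Ty\,\big(\|M\theta\|_\Sigma^2+C\|M\theta\|_\Sigma\|\Delta M\theta\|_\Sigma\big)\le y^\top\Gamma_Ty\,\|\theta\|_\Sigma^2.$$
The last step holds for large $C_0$, because $Th\ge\ell$. Maximising over $\theta$ shows that $\Gamma_T\succeq M(I_N\otimes\Sigma)M^\top$. Add to $MO$ an independent centred Gaussian vector whose covariance matrix is the difference of these two matrices. The result has law $N(M\theta,\Gamma_T)$. It remains to draw the covariates and fixed effects independently and add their contributions. ∎

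### Proof of Theorem 4.1

The proof uses only that $F=R(\Sigma^{1/2}\,\cdot)$ is 1-Lipschitz. Write $H(u,h)=R(S(u,h))$.

We first bound the increments of $H$ by the rotation argument of Maurey and Pisier (Pisier, 1986). Take two grid points with weight vectors $w$ and $w'$. The angle $\vartheta$ between these is at most $\frac\pi2\|w-w'\|_2$. The increment of $H$ has the law of $F(\zeta(\vartheta))-F(\zeta(0))$, where $\zeta(s)=\zeta\cos s+\zeta'\sin s$ with independent standard Gaussian vectors $\zeta$ and $\zeta'$. For smooth $F$, this equals
$$\int_0^\vartheta\nabla F(\zeta(s))^\top\dot\zeta(s)\,ds.$$
For each $s$, the vector $\dot\zeta(s)$ is standard Gaussian and independent of $\zeta(s)$. By Jensen's inequality, the moment generating function of the increment at $\tau$ is thus at most $e^{\tau^2\vartheta^2/2}$. Mollification extends this to Lipschitz $F$.

Consider the grid points with $2^{-j-1}<h\le2^{-j}$. Cover them by at most $C2^jj^2$ squares of side $2^{-j}/j$. By (A.1), $H$ has sub-Gaussian increments in the metric $2^j(|u-u'|+|h-h'|)$, in which each square has diameter $2/j$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) shows that the oscillation of $H$ on one square exceeds $C(1+x)/j$ with probability at most $2e^{-x^2}$. We take $x=\sqrt j$.

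Choose one grid point in each non-empty square. There, $H$ exceeds $Q(2^{-j}j^{-4})$ with probability at most $2^{-j}j^{-4}$. Hence, outside an event of probability $C/j^2$, all grid points of the band satisfy
$$H(u,h)\le Q(2^{-j}j^{-4})+\frac C{\sqrt j}\le\lambda(h)+\frac{C\log j}{\sqrt j}.$$
The last inequality is Lemma A.1. Summing over $j\ge\lfloor\log_2(1/h_{\max})\rfloor$ completes the proof. ∎

### Proof of Theorem 4.2

Call a quantity *negligible* if it is $O_p((\kappa\ell)^{-A})$ for every $A>0$. By (C5), all positive powers of $1/T$ and of $h_{\max}$ are negligible. Multiplication by a power of $\kappa\ell$ preserves this property. All bounds below depend on $m$ only through $L$.

Let $\iota=(a,u,h)$ run over ordered pairs and grid points. There are at most $n^2T^2$ such indices. Put
$$S_\iota=S(u,h)[a],\qquad S^\varepsilon_\iota=\sum_tw_t(u,h)\,\varepsilon_t[a].$$
Note that $\sigma_a^2\ge2/\kappa$ by (C3).

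#### Step 1: Nuisance parameters

Decompose a centred causal process $\zeta$ into martingale projections. The projection at lag $s$ has $\mathcal L^q$-norm at most $\delta_q(\zeta,s)$ (Wu, 2005). Martingale differences satisfy $\|\sum_td_t\|_q^2\le(q-1)\sum_t\|d_t\|_q^2$ (Rio, 2009). Hence, for all coefficients $c_t$,
$$\Big\|\sum_tc_t\zeta_t\Big\|_q\le\sqrt q\,\Big(\sum_tc_t^2\Big)^{1/2}\sum_{s\ge0}\delta_q(\zeta,s).$$
This applies to the components in (C1). It also applies to centred products of two components at any lag, for which the last sum is at most $Cq^{2\nu}$. Taking $q=\ell$, the maximum of $(nT)^C$ such sums with $\sum_tc_t^2\le1$ is $O_p(\ell^C)$.

With (C2) and $|\Delta m_i|\le L/T$, it follows that $\widehat{\boldsymbol\beta}_i-\boldsymbol\beta_i$ and the time averages $\bar\varepsilon_i$ and $\bar{\boldsymbol X}_i$ are $O_p(\ell^C/\sqrt T)$, uniformly in $i$. The time average $\bar m_i$ is $O(1/T)$. Moreover,
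$$\widehat Y_{it}=m_i(t/T)+\varepsilon_{it}-\bar m_i-\bar\varepsilon_i-(\widehat{\boldsymbol\beta}_i-\boldsymbol\beta_i)^\top(\boldsymbol X_{it}-\bar{\boldsymbol X}_i).$$
By (A.1), uniformly in $\iota$,
$$\widehat\psi_{ij}(u,h)=\sum_tw_t(u,h)(m_i-m_j)(t/T)+\sigma_aS^\varepsilon_\iota+O_p\big(\ell^C\sqrt{h_{\max}}\big). \tag{A.2}$$

Next consider $\widehat\Sigma$. Trends and covariates contribute $O_p(\ell^C/\sqrt T)$ to the entries of $A_t$, while the errors contribute $O_p(\ell^C)$. It therefore suffices to treat the version of $\widehat\Sigma$ built from the errors. Its entrywise bias is $O(1/s_T)$, since the autocovariances decay geometrically. Each centred entry is a linear combination of averages of centred lagged products, with coefficients whose absolute values sum to $2s_T$. So these entries are uniformly $O_p(s_T\ell^C/\sqrt T)$.

Thus $\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|$ is negligible. So are $\max_a|\widehat\sigma_a/\sigma_a-1|$ and the largest error in the estimated correlations between pairwise differences.

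#### Step 2: Gaussian approximation

We show that
$$\sup_y\big|\mathbb P(S^\varepsilon_\iota\le y_\iota\text{ for all }\iota)-\mathbb P(S_\iota\le y_\iota\text{ for all }\iota)\big|\to0. \tag{A.3}$$
Put $v=\lceil\ell^2\rceil$. Truncate $\varepsilon_{it}$ at $\pm\ell^{2\nu+1}$, take the conditional expectation given $\eta_{t-v},\dots,\eta_t$, and recentre. By (C1) with $q=\ell^2$ and $q=2$, this changes $\varepsilon_{it}$ by at most $Ce^{-c\ell^2}$ in $\mathcal L^2$. The effect on all $S^\varepsilon_\iota$ and their covariances is negligible. The modified errors are bounded by $2\ell^{2\nu+1}$ and are $v$-dependent.

Split time into alternating long blocks of length $v'=\lfloor(Th_{\min})^{1/4}\rfloor$ and short blocks of length $v$. For each $\iota$, the short blocks contribute at most $CTh/v'$ independent centred terms, each bounded by $(\kappa\ell)^C/\sqrt{Th}$. Their sum has negligible variance, and by Hoeffding's inequality it is negligible uniformly in $\iota$. The long blocks give independent centred vectors with entries bounded by $v'(\kappa\ell)^C/\sqrt{Th_{\min}}$, which is negligible.

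Finally, by (A.1),
$$\operatorname{Cov}(S^\varepsilon_\iota,S^\varepsilon_{\iota'})-\operatorname{Cov}(S_\iota,S_{\iota'})=\sum_s\operatorname{Cov}(\varepsilon_0[a],\varepsilon_s[a'])\sum_tw_t(w'_{t+s}-w'_t)=O\Big(\frac\kappa{Th_{\min}}\Big).$$
Parts (c), (b) and (a) of Lemma A.2, applied in this order, prove (A.3).

#### Step 3: The estimated correction

Let $F_\Sigma$ be the distribution function of $R(\xi)$, and let $F_{\widehat\Sigma}$ be its estimated version. Apply Lemma A.2(b), conditionally on the data, to $M=\lceil1/(2h)\rceil$ independent copies of the standardised differences. By Step 1,
$$\sup_x|F_{\widehat\Sigma}(x)^M-F_\Sigma(x)^M|\le e_T$$
for all $h$, with a negligible $e_T$. At $x=\widehat\lambda(h)$, the first term is $(1-2h)^M\to e^{-1}$. Taking logarithms gives $1-F_\Sigma(\widehat\lambda(h))=2h(1+O(e_T))$. By Lemma A.1, $\max_h|\widehat\lambda(h)-\lambda(h)|$ is negligible.

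#### Step 4: Conclusion

Let $\Psi^\circ$ be the maximum of the left side of (3.2) after the trend term in (A.2) has been removed from $\widehat\psi_{ij}$. By Steps 1 and 3, it differs negligibly from $\max_\iota\{S^\varepsilon_\iota-b_a-\lambda(h)\}$. By (A.3) and Lemma A.2(a), its law is within Kolmogorov distance $o(1)$ of that of $\Psi^*$.

By Steps 1 and 3 and Lemma A.2(a)–(b), the conditional law that defines $\widehat q(\alpha)$ is within distance $o_p(1)$ of the same continuous law. Hence $\mathbb P(\Psi^\circ>\widehat q(\alpha))\to\alpha$. A false rejection implies $\Psi^\circ>\widehat q(\alpha)$, and under $H_0$ the two events coincide. This proves (a).

Theorem 4.1, applied to $\widehat\Sigma$, gives $\widehat q(\alpha)\le o(1)$. Suppose that (4.1) holds, and order the pair so that the trend term is positive. Since $b_a+\lambda(h)\le C\ell$, the left side of (3.2) is at least $x+S^\varepsilon_\iota$ minus a uniformly negligible term. By (A.3), $S^\varepsilon_\iota$ is asymptotically standard normal, uniformly in $\iota$. This proves (b). ∎

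### Proof of Theorem 4.3

By Lemma A.4(c), we may regard $\mathcal D$ as a procedure in the block experiment. It is a function of $O=(O_k)$ and of an independent randomisation $U$. Fix $\delta\in(0,1)$ and put $y=x+\delta$.

Step 1 bounds the power in terms of an event $\{H>\delta\}$. Steps 2 and 3 give a second explanation of the same data, in which ties are frequent. Step 4 shows that under this explanation, $\{H>\delta\}$ forces many false rejections.

#### Step 1: The alternatives

Let $J=\kappa\ell^3$. The ratio of $J/N$ to $2h$ is bounded by a power of $\kappa\ell$. Lemma A.1 and (C5) thus give
$$Q(J/N)=\lambda(h)-o(1)\to\infty. \tag{A.4}$$
Define
$$E=\Big\{v\in\mathbb R^n:\ R(v)>Q(J/N),\ \max_i|v_i|\le3\sqrt\ell,\ \max_av[a]\le3\sqrt\ell\Big\}.$$
For $\xi\sim N(0,\Sigma)$, the last two restrictions fail with probability $o(T^{-2})$. Hence $J':=N\,\mathbb P(\xi\in E)=J-o(1)$.

Under a reference law $\mathbb P_\circ$, let all $V_k$ and $G_k$ be independent $N(0,\Sigma)$ vectors, and set $O_k=V_k+G_k$. Let $a_k$ be the ordered pair that attains the maximum in $R(V_k)$, chosen by a fixed rule. Put $g_k=G_k[a_k]$. The $g_k$ are i.i.d. standard normal and independent of $V$. Let $\rho_k$ indicate that $\mathcal D$ rejects the hypothesis for the pair $a_k$ on $\mathcal I_{u_k,h}$.

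Draw an alternative as follows. Choose $k$ uniformly, and draw $V$ conditionally on $V_k\in E$. With $a_k=(i,j)$ and the unit vectors $e_i$, set
$$\theta_k=V_k+y\,\frac{\Sigma(e_i-e_j)}{\sigma_{ij}},\qquad \theta_l=V_l\quad(l\ne k).$$
The added vector has entries bounded by $|y|$, so $\theta\in\Theta$ with probability $1-o(1)$. Further, $\theta_k[a_k]=V_k[a_k]+y=O(\sqrt\ell)$. By Lemma A.4(b) and (A.4), the signal strength is at least $b_{a_k}+\lambda(h)+y-o(1)$, so (4.1) holds.

Given $k$, the law of $(V,O)$ under this alternative has density $N\Omega_k$ with respect to $\mathbb P_\circ$, where
$$\Omega_k=\frac{1\{V_k\in E\}}{J'}\,e^{yg_k-y^2/2}.$$
Consequently,
$$\pi(\mathcal D;h,x)\le\mathbb E_\circ\sum_k\Omega_k\rho_k+o(1).$$
For each Borel set $A$, the sum $\sum_k\Omega_k1\{g_k\in A\}$ has mean $\mathbb P(N(y,1)\in A)$ and variance at most $e^{y^2}/J'\to0$. Put
$$H=\sum_k\Omega_k\rho_k\,1\{-1/\delta\le g_k\le-\delta\}.$$
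Then $H\le\sum_k\Omega_k1\{g_k\le0\}$, and the right side tends to $1-\Phi(y)$ in $\mathcal L^2$. Splitting according to the value of $g_k$ and according to whether $H>\delta$, we obtain
$$\pi(\mathcal D;h,x)\le\Phi(y)+\{1-\Phi(y)\}\,\mathbb P_\circ(H>\delta)+e(\delta)+o(1). \tag{A.5}$$
Here $e(\delta)=\delta+\mathbb P\big(N(y,1)\in(-\infty,-1/\delta)\cup(-\delta,0]\big)$, which tends to zero with $\delta$.

#### Step 2: Trends on a lattice

Let $\eta=1/(\ell\sqrt\kappa)$. Under a second law $\mathbb P_\bullet$, draw the following variables independently for each $k$:

- $\theta_k\in\eta\mathbb Z^n$, with probabilities proportional to $\varphi_\Sigma$;
- $Z_k$ and $W_k$ from $N(0,\Sigma)$;
- $s_k$ uniformly from $[1/\ell,1/2]$.

Set
$$O_k=\theta_k+Z_k,\qquad V_k=s_k\theta_k+(1-s_k)Z_k+\sqrt{2s_k(1-s_k)}\,W_k,\qquad G_k=O_k-V_k.$$
Given $\theta$, the data $O$ follow the block experiment exactly.

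Fix $s_k=s$ and write $\Gamma_s=2s(1-s)\Sigma$. If $\theta_k$ were $N(0,\Sigma)$, then $V_k$ and $G_k$ would be independent $N(0,\Sigma)$ vectors. The conditional law of $\theta_k$ would be $N(sV_k+(1-s)G_k,\Gamma_s)$. Both facts follow by computing covariances. The conditional density $p_s(v,g\mid\theta)$ of $(V_k,G_k)$ does not depend on the prior, and hence it satisfies
$$\varphi_\Sigma(\theta)\,p_s(v,g\mid\theta)=\varphi_\Sigma(v)\,\varphi_\Sigma(g)\,\varphi_{\Gamma_s}\big(\theta-sv-(1-s)g\big). \tag{A.6}$$

Both $\Sigma$ and $\Gamma_s$ dominate $(\ell\kappa)^{-1}I=\ell\eta^2I$. Sum (A.6) over the lattice and use Lemma A.3. It follows that $(V_k,G_k)$ has density $\varphi_\Sigma(v)\varphi_\Sigma(g)(1+O(T^{-2}))$ under $\mathbb P_\bullet$, uniformly in $(v,g)$. Since $N\le T$, the laws of $(V,G,U)$ under $\mathbb P_\bullet$ and $\mathbb P_\circ$ are at total variation distance $O(1/T)$. In particular,
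$$\mathbb P_\circ(H>\delta)=\mathbb P_\bullet(H>\delta)+o(1). \tag{A.7}$$

Completing the square and using Lemma A.3 also gives $\mathbb E_\bullet e^{v^\top\theta_k}\le2e^{v^\top\Sigma v/2}$ for all $v$. By the union bound, $\mathbb P_\bullet(\theta\in\Theta)\to1$.

#### Step 3: The probability of a tie

We claim that on the event $\{V_k\in E,\ -1/\delta\le g_k\le-\delta\}$,
$$\mathbb P_\bullet\big(\theta_k[a_k]=0\mid V_k,G_k\big)\ge\eta/\ell. \tag{A.8}$$
Write $a_k=(i,j)$, $v=V_k[a_k]$ and $t=-g_k$.

The map $\theta\mapsto(\theta_i-\theta_j,(\theta_l)_{l\ne i})$ preserves the lattice and Lebesgue measure. On the hyperplane $\theta_i=\theta_j$, the last factor in (A.6) is therefore a product of two terms. The first is the density of the difference at zero, which equals
$$\sigma_{ij}^{-1}\varphi_{2s(1-s)}\big(s(v+t)-t\big).$$
The second is a Gaussian density in the other $n-1$ coordinates. Its precision matrix is $A^\top\Gamma_s^{-1}A$, where $A:\mathbb R^{n-1}\to\mathbb R^n$ copies coordinate $j$ into position $i$. Since $\|A\|^2=2$, its covariance matrix dominates $(\ell\eta^2/2)I$.

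Lemma A.3 thus applies to the sum over the hyperplane as well as to the sum over the whole lattice. Bayes' formula and $\sigma_{ij}\le2$ give
$$\mathbb P_\bullet\big(\theta_k[a_k]=0\mid V_k,G_k\big)\ge c\,\eta\int_{1/\ell}^{1/2}\varphi_{2s(1-s)}\big(s(v+t)-t\big)\,ds.$$

Let $s^*=t/(v+t)$. We have $Q(J/N)\le v\le3\sqrt\ell$ and $\delta\le t\le1/\delta$. Hence $s^*\ge\delta/(4\sqrt\ell)$, and $s^*\to0$ uniformly by (A.4). The interval
$$\big[s^*,\ s^*+\sqrt{s^*}/(v+t)\big]$$
therefore lies in $[1/\ell,1/2]$, and its length is at least $\sqrt\delta\,\ell^{-3/4}/8$. On this interval, the argument of the density lies in $[0,\sqrt{s^*}]$ and the variance lies in $[s^*,1/2]$. So the integrand is at least $(\pi e)^{-1/2}$. The probability is thus at least $c\sqrt\delta\,\eta\,\ell^{-3/4}$, which proves (A.8).

#### Step 4: False rejections

Each term of $H$ is at most $e^{|y|/\delta}/J'$. On $\{H>\delta\}$, there are hence at least $\delta e^{-|y|/\delta}J'$ blocks with $\rho_k=1$ to which (A.8) applies.

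Condition on $(V,G,U)$. This fixes the set of these blocks and leaves the $\theta_k$ independent. The number of ties among these blocks then dominates a binomial variable with mean at least
$$\delta e^{-|y|/\delta}J'\,\eta/\ell\ \ge\ \tfrac12\,\delta e^{-|y|/\delta}\sqrt\kappa\,\ell\ \to\ \infty.$$
By Lemma A.4(b), every such tie is a false rejection, and the corresponding intervals are disjoint. Using (4.2) and $\mathbb P_\bullet(\theta\in\Theta)\to1$, we conclude that $\mathbb P_\bullet(H>\delta)\le\alpha+o(1)$.

Together with (A.5) and (A.7), this yields
$$\limsup_{T\to\infty}\pi(\mathcal D;h,x)\le\alpha+(1-\alpha)\Phi(x+\delta)+e(\delta).$$
Letting $\delta\to0$ completes the proof. ∎

### Proof of Corollary 4.4

Fix $\alpha'\in(0,\alpha)$ and put $p=(\alpha-\alpha')/(1-\alpha')$. With probability $p$, reject everything. Otherwise, run (3.2) at level $\alpha'$. By Theorem 4.2, the FWER is at most $\alpha+o(1)$, and the worst-case power is at least $p+(1-p)\Phi(x)-o(1)$ at all scales. Now let $\alpha'$ decrease to zero sufficiently slowly. Since $\pi$ is monotone in $x$, one sequence works for all $x$. Theorem 4.3 gives the matching upper bound. ∎

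### Proof of Theorem 5.1

The lower bounds on $\mu^*(h)$ use a standard truncated second moment argument. In the block experiment, choose one block uniformly, draw its parameter from a prior, and set all other parameters to zero. Let $\mathsf L$ be the likelihood ratio of a single block under this prior, and let $\mathbb P_1$ be the corresponding law. Truncating at $\delta N$ gives
$$\mathbb E_0\Big|\frac1N\sum_k\mathsf L(O_k)-1\Big|\le2\,\mathbb P_1(\mathsf L>\delta N)+\sqrt\delta.$$
Hence, if
$$\mathsf L=o_p(N)\quad\text{under }\mathbb P_1, \tag{A.9}$$
the two error probabilities of every test sum to at least $1-o(1)$. By Lemma A.4, this carries over to the panel whenever the parameters lie in $\Theta$.

**Proof of (a).** Theorem 4.2 gives $\mu^*(h)\le\lambda(h)+O(1)$. Since $\lambda(h)\to\infty$, the first inequality follows.

For the second, let $\langle v,v'\rangle=v^\top\Sigma^{-1}v'$, with norm $|\cdot|$. Let $E_a$ be the event that $R(\xi)>Q(1/N)$ and that the maximum is attained at $a$, with ties broken by a fixed rule. The probabilities $p_a=\mathbb P(E_a)$ sum to $1/N$. Discard all $a$ with $p_a<1/(2n^2N)$. The remaining ones have total mass $p\ge1/(2N)$.

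Put $\vartheta_a=\mathbb E[\xi\mid E_a]$. Then $\vartheta_a[a]\ge Q(1/N)=\lambda(h)-o(1)$, as in (A.4). By Jensen's inequality,
$$\sum_ap_a\,e^{\langle v,\vartheta_a\rangle}\le e^{|v|^2/2}\qquad\text{for all }v. \tag{A.10}$$
Taking $v=\vartheta_a$ gives $|\vartheta_a|^2\le2\log(1/p_a)\le\rho^2$, where $\rho^2=2\log(2n^2N)$.

Fix $\delta\in(0,1)$ and define $\tau\in(0,1)$ by
$$\tau^2\rho=(1-\delta)\sqrt{\log(2N)/2}.$$
Let the prior put mass $p_a/p$ on $\tau\vartheta_a$. The entries of these vectors are bounded by $\rho\le4\sqrt\ell$. Apply Hölder's inequality with exponent $q=2/(1-\delta)$, followed by (A.10). This gives
$$\mathbb E_1\mathsf L=\sum_{a,a'}\frac{p_ap_{a'}}{p^2}\,e^{\tau^2\langle\vartheta_a,\vartheta_{a'}\rangle}\le\big(2Ne^{q^2\tau^4\rho^2/2}\big)^{1/q}=(2N)^{1-\delta}.$$
Thus (A.9) holds, and $\mu^*(h)\ge(1-o(1))\,\tau\lambda(h)$. Moreover,
$$\tau^4=\frac{(1-\delta)^2\log(2N)}{4\log(2n^2N)}\sim\frac{(1-\delta)^2}{4(1+2r)}.$$
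Letting $\delta\to0$ proves (a).

**Proof of (b).** Let $n'=\lfloor n/2\rfloor$ and $\tau^2=(1-\delta)\log(n'^2N)$. Draw $i$ and $j$ independently and uniformly from two disjoint sets of size $n'$. Use the parameter $\tau(e_i-e_j)$, whose standardised difference is $\sqrt2\,\tau$.

The likelihood ratio is a product of two factors. Under $\mathbb P_1$, each of them equals
$$O_p(1)+\frac1{n'}\,e^{\tau^2/2+O_p(\tau)}=O_p\big(N^{1/2-\delta/4}\big).$$
So (A.9) holds. As $\delta$ is arbitrary, $\mu^*(h)\ge(1-o(1))\sqrt{2\log(n^2/h)}$. The claim now follows from $\mu^*(h)\le\lambda(h)+O(1)$ and the upper bound in Lemma A.1.

**Proof of (c).** Multiplying the data by $\sqrt2$ leaves all standardised quantities unchanged. We may thus write $\xi=\Lambda g+e/\ell$ with independent standard Gaussian vectors $g$ and $e$.

Choose the row of $\Lambda$ that has the signs of $g$, together with the opposite row. The standardised difference of this pair is
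$$(1+o_p(1))\,\frac{\|g\|_1}{\sqrt D}=(1+o_p(1))\sqrt{2D/\pi}.$$
Therefore $\lambda(h)\ge(1-o(1))\sqrt{2D/\pi}$.

We next construct a global test. Let $P$ be the orthogonal projection onto the column space of $\Lambda$. It commutes with $\Sigma$ and annihilates constant vectors. Write $\psi(u)=\sum_tw_t(u,h)Y_t=\theta(u)+S(u,h)$, where $\theta(u)$ is the mean, and define
$$T_1=\max_u\|\Sigma^{-1/2}P\psi(u)\|_2,\qquad T_2=\max_{u,a}\ \{(I-P)\psi(u)\}[a].$$
Neither statistic is affected by a common trend. Put $x=\log(1/h)$, so that $x=o(D)$. Fix $\delta>0$, and reject $H_0$ if $T_1>\sqrt D+(1+\delta)\sqrt x$ or $T_2>3$.

Since $\sigma_a^2\ge4/D$, each noise term in $T_2$ has variance at most $D/(2\ell^2)\le1/\ell$. With probability tending to one, all of these terms are at most $3$ in absolute value.

For $T_1$, apply the proof of Theorem 4.1 with $R$ replaced by $\|\Sigma^{-1/2}P\,\cdot\|_2$. Combine it with the bound $\mathbb P(\chi^2_D>D+2\sqrt{Dx}+2x)\le e^{-x}$ of Laurent and Massart (2000). Under $H_0$, we get $T_1\le\sqrt D+(1+o_p(1))\sqrt x$. The size of the test thus tends to zero.

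Now suppose that $\theta(u)[a]\ge\mu$ for some $u$ and $a$, where $\mu^2=2(1+2\delta)\sqrt{Dx}$. If $\{(I-P)\theta(u)\}[a]>6$, then $T_2>3$ with probability tending to one. Otherwise, the Cauchy–Schwarz inequality gives
$$\|\Sigma^{-1/2}P\theta(u)\|_2\ge\{P\theta(u)\}[a]\ge\mu-6.$$
The norm $\|\Sigma^{-1/2}P\psi(u)\|_2$ then has second moment at least $D+(\mu-6)^2$ and variance at most one. Uniformly over these alternatives,
$$T_1\ge\sqrt{D+(\mu-6)^2}-O_p(1)=\sqrt D+(1+2\delta-o_p(1))\sqrt x.$$
The test is therefore uniformly consistent. As $\delta$ is arbitrary, $\mu^*(h)\le(1+o(1))(4Dx)^{1/4}$, and so
$$\frac{\lambda(h)}{\mu^*(h)}\ge(1-o(1))\Big(\frac D{\pi^2x}\Big)^{1/4}.$$
Since $D/x=r/\log2$, this proves (c). ∎
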